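# False discovery rates in any dimension: Polynomial hypotheses about a mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\theta$ be the mean of $n$ i.i.d. observations in $R^d$, and consider the null hypothesis $f(\theta)\le0$, where $f$ is a polynomial of degree at most $k$. For regular one-sided problems with $d=1$ and a smooth prior, DasGupta and Zhang found that the probability $\delta_n$ that a rejected null is true has order $n^{-1/2}$. We show that this order can be kept with no restriction on $d$. We construct a studentized test that has level $\alpha$ for all distributions whose projections have kurtosis at most $\kappa$, once $n$ exceeds a threshold depending only on $k$, $\kappa$ and $\alpha$. Suppose the covariance is at most $\sigma^2I$ and the prior has a positive $C^2$ density $g$ with $-\nabla^2\log g\preceq\tau^{-2}I$. Then the total error probability is at most $C_{k,\alpha}\sigma/(\tau\sqrt n)$. Consequently $\delta_n=O(n^{-1/2})$ uniformly in $d$ and $f$, as long as the prior probability of the alternative stays away from zero. For normal location mixtures and certain product priors the constant is linear in $k$, which is optimal. For an arbitrary prior, the total error is at most $C_{k,\alpha}$ times the largest prior mass within distance $\sigma/\sqrt n$ of a hypersurface of degree at most $k$. For normal data and the worst $f$, every level $\alpha$ test has an error of at least that order.

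## 1. Introduction

Sorić [16] asked what share of the discoveries announced by significance tests are false, and Benjamini and Hochberg [3] made this share into an error criterion. Berger and Sellke [4] and Casella and Berger [6] examined the same worry by comparing p-values with posterior probabilities. DasGupta and Zhang [8] joined the two lines of work by studying, under a prior,

$$\delta_n=P(H_0\mid H_0\text{ is rejected}),\qquad \epsilon_n=P(H_1\mid H_0\text{ is accepted}).$$

For one-sided hypotheses about a real parameter, their expansions show that both quantities have order $n^{-1/2}$ in regular cases. They drew the moral that only a very spiky prior endangers the frequentist. Nuisance parameters and multivariate problems were left open.

One expects the moral to hold in a fixed dimension. But the dimension is often as large as the sample size, or much larger, and the hypothesis often concerns a product of coefficients, a difference of squared lengths or a determinant. The boundary of the null set may then be singular, the covariance matrix cannot be estimated, and the Wald test can have $\delta_n\to1/2$ under a normal prior (Example 1). It is not even clear what a spiky prior should be. The aim of this article is to prove the moral for all polynomial hypotheses about a mean, with constants that do not involve the dimension.

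Let $X_1,\dots,X_n$ be i.i.d. in $R^d$ with mean $\theta$ and covariance $\Sigma$. Their distribution is unknown. We assume that, for some $\kappa\ge3$,

$$E\langle v,X_1-\theta\rangle^4\le\kappa\langle v,\Sigma v\rangle^2\quad\text{for all }v.\tag{1}$$

Some restriction on the tails is unavoidable [1]. The problem is to test

$$H_0:f(\theta)\le0\quad\text{vs}\quad H_1:f(\theta)>0$$

at level $\alpha\le1/2$, where $f$ is a nonconstant real polynomial of degree at most $k$. When $\theta$ has a prior $G$, the law of $X_1-\theta$ may depend on $\theta$, provided that (1) and $\Sigma\preceq\sigma^2I$ always hold. Write $\lambda=G(f>0)$ and, as in [8],

$$A_n=P(H_0\text{ is true and rejected}),\qquad\tilde A_n=P(H_0\text{ is false and accepted}).$$

We call $A_n+\tilde A_n$ the total error. For $0<\lambda<1$,

$$\delta_n=\frac{A_n}{\lambda+A_n-\tilde A_n},\qquad\epsilon_n=\frac{\tilde A_n}{1-\lambda-A_n+\tilde A_n}.\tag{2}$$

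Our principal result concerns priors with a positive $C^2$ density $g$ such that

$$-\nabla^2\log g\preceq\tau^{-2}I.\tag{3}$$

This says that $g$ has no peak or ridge sharper than a normal density with standard deviation $\tau$. It requires no independence, symmetry or unimodality. We give a level $\alpha$ test, using neither $G$ nor $\sigma$, for which

$$\delta_n\le\frac{C_k\,\alpha\sqrt{\log(1/\alpha)}}{\lambda}\,\frac{\sigma}{\tau\sqrt n},\qquad\epsilon_n\le\frac{C_k\sqrt{\log(1/\alpha)}}{1-\lambda}\,\frac{\sigma}{\tau\sqrt n}\tag{4}$$

once $n$ exceeds a number depending only on $k,\kappa,\alpha,\lambda$ and $\sigma/\tau$. Throughout, $C$ is an absolute constant and $C_k$ depends only on $k$. Both may change from line to line. We write $t_n=\sigma/\sqrt n$, and $\phi$, $\Phi$, $z_\alpha$ for the standard normal density, distribution function and upper quantile.

Section 2 relates the problem to earlier work, Section 3 constructs the test, and Section 4 averages its errors over the prior. We learn three things. A frequentist can have $\delta_n\le\alpha$ at a sample size that does not grow with the dimension. For normal priors and several others, the worst total error grows linearly with the degree. Finally, the harmful priors are exactly those that concentrate near an algebraic hypersurface.

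The results are bounds rather than expansions, and the numerical constants have not been tuned for practice. Our $C_k$ in (4) grows rapidly with $k$, and we do not know whether it can be made linear under (3) alone.

## 2. Connection to Storey, Drton and Kane's work

Suppose the same test is applied, without adjustment, to $m$ independent experiments whose parameters are drawn from $G$. Storey [17] showed that the positive false discovery rate equals $\delta_n$. The Benjamini–Hochberg FDR, averaged over the prior, is therefore at most $\delta_n$ for every $m$. So (4) also bounds the usual false discovery rate.

Drton and Xiao [9] studied the nonstandard behavior of Wald statistics at singular points of polynomial hypotheses. Sturma, Drton and Leung [18] obtain approximately valid tests at such points from incomplete U-statistics and the bootstrap. Bei and Navjeevan [2] treat inference near a vanishing gradient, and Kim and Ramdas [13] give dimension-agnostic calibrations for certain quadratic statistics. We need a finite sample bound on the whole power function, uniform in $d$, in a form that can be integrated against a prior.

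The integration leads to a geometric question. Let $\nabla^jf$ be the tensor of $j$-th partial derivatives and $|\cdot|$ the Euclidean norm of the entries. Define

$$R(\theta)=\sup\{u\ge0:\ u^j|\nabla^jf(\theta)|\le|f(\theta)|\ \text{ for all }j\ge1\}.$$

For linear $f$ this is the distance to the boundary of $H_0$. We need $G(R\le u)=O(u)$.

For the standard normal distribution such results are known. Kane [11] bounded the Gaussian surface area of $\{f\le0\}$ by $k/\sqrt{2\pi}$. Lemma 1.6 of Kelley and Meka [12] gives $G(R\le u)\le Ck^3u$, and the argument that makes this linear in $k$ appears in [14]. These results rest on the invariance of a pair of normal vectors under rotation, which a prior satisfying (3) does not have. The inequality of Carbery and Wright [5] covers all log-concave priors, but has exponent $1/k$; the bound we need is false for that class (Example 3). Proposition 1 below supplies the bound under (3) by a different method.

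## 3. A test for a general multivariate mean

### 3.1. The test and its power function

Put

$$L=\max\{2,\lceil\log(1/\alpha)\rceil\},\qquad\nu=\lfloor n/(2L)\rfloor,\qquad q=\lfloor\nu/(2k)\rfloor,\qquad r=24/\sqrt\nu .$$

Form $L$ disjoint blocks of $2\nu$ observations. Within each block we do the following.

From the first $\nu$ observations, compute the U-statistics $U_j$ that estimate $\nabla^jf(\theta)$, for $0\le j\le k$. That is, replace each monomial $\theta_{a_1}\cdots\theta_{a_l}$ by the average of $X_{i_1a_1}\cdots X_{i_la_l}$ over distinct indices $i_1,\dots,i_l$.

From the other $\nu$ observations, form $k$ disjoint groups of $q$ pairs. Let $S_i$ be the average of $(X-X')(X-X')^T/2$ over the pairs in group $i$. For a tensor $T$ of order $j$, let $|T|_S^2=\langle T,(S_1\otimes\cdots\otimes S_j)T\rangle$.

The block votes for rejection if

$$U_0>\max_{1\le j\le k}r^j|U_j|_S .$$

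The test rejects $H_0$ if more than half of the blocks vote for rejection. The term $j=1$ is a multiple of the usual delta method standard error, and the other terms protect against curvature and singularities. The voting is the median of means device [15].

All statements about this test assume that

$$n\ge36\,\kappa kL\log(200k).\tag{5}$$

Then $\nu\ge2k$ and $q\ge8\kappa\log(200k)$. Also $h=\sigma r$ satisfies $h\le48\sqrt L\,t_n$.

**Theorem 1.** *Under (1) and (5), the test has level $\alpha$ in every dimension. If $\Sigma\preceq\sigma^2I$, its rejection probability $\beta_n(\theta)$ satisfies*

$$\beta_n(\theta)\le\alpha\min\{1,h/R(\theta)\}^2\qquad\text{if }f(\theta)\le0,\tag{6}$$

$$1-\beta_n(\theta)\le\min\{1,3h/R(\theta)\}^2\qquad\text{if }f(\theta)>0.\tag{7}$$

*Proof.* Write $T_j=\nabla^jf(\theta)$. Define $|T|_\Sigma$ as $|T|_S$ with every $S_i$ replaced by $\Sigma$, so that $|T_j|_\Sigma\le\sigma^j|T_j|$.

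Expand $U_j$ in the errors $e_i=X_i-\theta$. The part of order $l$ is $1/l!$ times the average, over sets of $l$ indices, of $T_{j+l}$ contracted with the corresponding $e_i$. Different sets give uncorrelated terms, as in Hoeffding [10]. Hence

$$E|U_j-T_j|_\Sigma^2=\sum_{l=1}^{k-j}\frac{|T_{j+l}|_\Sigma^2}{l!^2\binom\nu l}\le\sum_{l\ge1}\Big(\frac2\nu\Big)^l\frac{|T_{j+l}|^2_\Sigma}{l!}.\tag{8}$$

For a fixed tensor $T$ of order $j\le k$ we have $E|T|_S^2=|T|_\Sigma^2$. We claim that also

$$P\big(|T|_S^2<2^{-j}|T|_\Sigma^2\big)\le ke^{-q/(8\kappa)}\le1/200.\tag{9}$$

To see this, replace $\Sigma$ by $S_i$ in one position at a time. Given $S_1,\dots,S_{i-1}$, the new squared norm is the average of $q$ i.i.d. nonnegative quadratic forms in $(X-X')/\sqrt2$, each with mean equal to the old squared norm. This vector satisfies (1) because $\kappa\ge3$. By Minkowski's inequality, such a form $W$, scaled to have mean one, has $EW^2\le\kappa$. Thus $Ee^{-aW}\le e^{-a+\kappa a^2/2}$ for $a>0$. Taking $a=1/(2\kappa)$ shows that the squared norm falls below half its old value with probability at most $e^{-q/(8\kappa)}$. A union bound gives (9).

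Suppose $T_0\le0$, and let $x=\min\{1,h/R(\theta)\}$. Put $r_0=r/\sqrt2$ and $b=\max_{j\ge1}r_0^j|T_j|_\Sigma$, and let the maximum be attained at $j=l$. If $b=0$, then $U_0=T_0$ almost surely and no block votes, so assume $b>0$. By the definition of $R$, either $x=1$ or $b\le x|T_0|$.

Since $2/\nu=r_0^2/144$, (8) shows that $|U_0-T_0|$ and $r_0^l|U_l-T_l|_\Sigma$ each have second moment at most $(e^{1/144}-1)b^2\le0.007b^2$. If the block votes and $|U_l|_S^2\ge2^{-l}|U_l|_\Sigma^2$, then

$$|U_0-T_0|+r_0^l|U_l-T_l|_\Sigma>b+|T_0|.$$

This has probability at most $0.028x^2$. Any vote requires $U_0>0$, which has probability at most $x^2$. So (9), applied conditionally on the $U_j$, bounds the probability of the remaining votes by $0.005x^2$.

A block therefore votes with probability $p\le0.033x^2\le x^2/(4e^2)$. It follows that

$$\beta_n(\theta)\le2^Lp^{L/2}\le e^{-L}x^L\le\alpha x^2 .$$

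This proves (6). It also proves the level, since every $\Sigma$ is bounded by some $\sigma^2I$.

Now suppose $T_0>0$. We may assume that $x=h/R(\theta)\le1/2$. By (8),

$$E(U_0-T_0)^2\le T_0^2(e^{x^2/288}-1),\qquad r^{2j}E|U_j|_S^2\le T_0^2x^{2j}e^{x^2/288}\quad(j\ge1).$$

The sum of all these bounds is less than $1.5\,T_0^2x^2$. A block that does not vote has $|U_0-T_0|+\max_jr^j|U_j|_S\ge T_0$, which has probability at most $3x^2$. By Markov's inequality, at least half of the blocks fail to vote with probability at most $6x^2$. This gives (7). $\square$

### 3.2. Both error rates are governed by one integral

Let

$$I_n=\int\min\{1,3h/R\}^2\,dG=\int_{3h}^\infty18h^2u^{-3}\,G(R\le u)\,du .$$

Theorem 1 gives $A_n\le\alpha I_n$, $\tilde A_n\le I_n$ and $A_n\le\alpha(1-\lambda)$. Substituting in (2),

$$\delta_n\le\frac{2\alpha I_n}\lambda\quad\text{if }I_n\le\frac\lambda2,\qquad\qquad\epsilon_n\le\frac{2I_n}{1-\lambda}.\tag{10}$$

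Moreover, if $G(R\le u)\le a+bu$ for all $u>0$, then

$$I_n\le a+6bh\le a+288\sqrt L\,b\,t_n.\tag{11}$$

**Remark.** A null set determined by the signs of $f_1,\dots,f_m$ can be treated by testing each of $\pm f_i$ at level $\alpha/(2m)$, with (5) imposed at that level. One rejects when all $m$ signs have been established and they place $\theta$ outside the null set. The level is then $\alpha$. If $G$ has a density, $A_n$ and $\tilde A_n$ are at most the sums of the corresponding errors of the $2m$ tests.

## 4. General priors

### 4.1. Priors without a sharp peak

The following inequality is the main technical result of the article. It is proved in the Appendix.

**Proposition 1.** *If $G$ has a positive $C^2$ density satisfying (3), then for every nonconstant polynomial of degree at most $k$, in any dimension,*

$$G(R\le u)\le C_k\,u/\tau\qquad\text{for all }u>0.$$

**Theorem 2.** *Assume (1), (3), (5) and $\Sigma\preceq\sigma^2I$. Then the test of Section 3 satisfies*

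$$\max\{A_n/\alpha,\ \tilde A_n\}\le I_n\le C_k\sqrt L\,\frac{\sigma}{\tau\sqrt n}.$$

*In particular, if $0<\lambda<1$, then (4) holds as soon as the right side is at most $\lambda/2$.*

*Proof.* Combine Proposition 1 with (11) and (10). $\square$

### 4.2. Dependence on the degree

Let $\mathcal G_\tau$ consist of all mixtures of product priors in which each factor is either normal with standard deviation at least $\tau$, or has a log density that is Lipschitz with constant $1/\tau$. This class contains the convolution of any distribution with $N(0,\tau^2I)$. It also contains priors with independent Cauchy, logistic or double exponential coordinates of scale $\tau$.

**Theorem 3.** *Assume (1), (5) and $\Sigma\preceq\sigma^2I$. If $G\in\mathcal G_\tau$, then $I_n\le Ck\sqrt L\,t_n/\tau$.*

*Conversely, let $X_i\sim N(\theta,\sigma^2I)$ and $G=N(0,\tau^2I)$. In every dimension there is an $f$ of degree $k$ for which every test, of any level, has $A_n+\tilde A_n\ge\frac1{26}\min\{1,kt_n/\tau\}$.*

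*Proof.* The next two paragraphs are the argument for normal distributions that appears in [14]. We include it for completeness.

Let $F\not\equiv0$ be a real trigonometric polynomial of degree at most $k$. Write $|F(t)|=c\prod_l|1-a_le^{it}|$, with at most $2k$ factors and $|a_l|\le1$. The function $H(z)=\frac12\sum_l(1+a_lz)/(1-a_lz)$ has nonnegative real part in the unit disc, $H(0)\le k$, and $F'/F=\operatorname{Im}H(e^{it})$. The real part of the bounded function $uH/(1+uH)$ is nonnegative, and is at least $1/2$ where $u|H|\ge1$. By the mean value property, $|F|\le u|F'|$ on at most a fraction $2ku$ of the circle. Apply this to $F(t)=p(Z\cos t+Y\sin t)$, where $Z,Y$ are independent standard normal vectors and $p\not\equiv0$ has degree at most $k$. Rotation invariance gives $P(|p(Z)|\le u|\langle\nabla p(Z),Y\rangle|)\le2ku$. Since $2\Phi(-2/3)>1/2$,

$$P(|p(Z)|\le u|\nabla p(Z)|)\le6ku.\tag{12}$$

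Next let $\Psi=(u^j\nabla^jf)_{0\le j\le k}$ and $p=\langle\gamma,\Psi\rangle$, with $\gamma$ standard normal. At a point where $R\le u$ we have $u^2|\nabla\Psi|^2=|\Psi|^2-f^2\ge|\Psi|^2/2$. For any centered normal vector $Y$, $E|Y|^4\le3(E|Y|^2)^2$, so the Paley–Zygmund inequality gives

$$P\big(|Y|^2\ge\tfrac14E|Y|^2\big)\ge3/16.\tag{13}$$

Use this for $Y=\nabla p$, and note that $P(|p|>2|\Psi|)<1/16$. At such a point, therefore, $|p|\le6u|\nabla p|$ with probability at least $1/8$. Thus, for any $G$,

$$G(R\le u)\le8\sup_pG(|p|\le6u|\nabla p|),\tag{14}$$

where the supremum is over nonzero polynomials of degree at most $k$.

Since $I_n$ is linear in $G$, it remains to treat one product prior. Let $g_i$ be a factor with Lipschitz log density, and let $\tilde g_i$ be its convolution with $N(0,\tau^2)$. The ratio $\tilde g_i/g_i$ lies between $Ee^{-|Z_1|}>1/2$ and $Ee^{|Z_1|}<3$. So $g_i$ is a mixture in which $\tilde g_i$ has weight $1/3$, and this component has conditional probability at least $1/6$ given $\theta_i$. We may therefore write

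$$\theta_i=\mu_i+\tau\xi_iZ_i,\qquad\xi_i\in\{0,1\},\qquad P(\xi_i=1\mid\theta)\ge1/6,$$

with $Z$ independent of $(\mu,\xi)$. For a normal factor take $\xi_i=1$.

Let $\nabla_\xi p=(\xi_i\partial_ip)_i$. Given $\theta$, the ratio $|\nabla_\xi p|^2/|\nabla p|^2$ lies in $[0,1]$ and has mean at least $1/6$. So it is at least $1/12$ with probability at least $1/12$. Applying (12) given $(\mu,\xi)$ yields $G(|p|\le u|\nabla p|)\le Cku/\tau$. Now (14) and (11) give the upper bound.

For the converse, take $f(\theta)=\prod_{i=1}^k(\theta_1-i\tau/k)$. Pair the points with $\theta_1=i\tau/k\pm x$ and equal remaining coordinates, for $0<x<\frac12\min\{t_n,\tau/k\}$. One point of each pair is in $H_0$ and the other in $H_1$. They are less than $t_n$ apart, so their two error probabilities add to at least $2\Phi(-1/2)$. The density of $\theta_1$ at these points is at least $\phi(3/2)/\tau$. Integrating, and using $\Phi(-1/2)\phi(3/2)>1/26$, finishes the proof. $\square$

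### 4.3. What a spiky prior is

We now make no assumption on $G$. Define

$$M_k(G,t)=\sup_p\,G\{\theta:\operatorname{dist}(\theta,\{p=0\})<t\},$$

where $p$ ranges over nonzero polynomials of degree at most $k$. For $d=k=1$ this is the largest mass of an open interval of length $2t$.

**Theorem 4.** *Let $G$ be any prior on $R^d$.*

*(a) Under (1), (5) and $\Sigma\preceq\sigma^2I$, for every nonconstant $f$ of degree at most $k$, the test of Section 3 satisfies*

$$\max\{A_n/\alpha,\ \tilde A_n\}\le I_n\le Ck(k+\sqrt L)\,M_k(G,t_n).$$

*(b) If $X_i\sim N(\theta,\sigma^2I)$, there is such an $f$ for which every level $\alpha$ test, even one using $G$ and $\sigma$, has $\tilde A_n\ge M_k(G,t_n)/26$.*

*Proof.* (a) A point where $R$ is small need not be near a real zero of $f$. We show that it has a definite chance of being near a zero of the random polynomial

$$p=\langle\gamma,\Psi\rangle,\qquad\Psi=((2u)^j\nabla^jf)_{0\le j\le k},$$

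where $\gamma$ is standard normal.

Fix $\theta$ with $R(\theta)\le u$. Rescale $f$ so that $|\Psi(\theta)|=1$, which does not change the zeros of $p$. Put $a_j=(2u)^j|\nabla^jf(\theta)|$ and $a_*=\max_{j\ge1}a_j$. Then $a_*\ge2a_0$ and $a_*^2\ge1/(k+1)$.

The variable $\xi=p(\theta)$ is standard normal. Regression on it gives $2u\nabla p(\theta)=\xi w+Y$, where $w$ is nonrandom, $|w|\le1$, and $Y$ is centered normal and independent of $\xi$. With $c=1/(3k)$,

$$E|Y|^2=\sum_{j=0}^k\big|(2u)^{j+1}\nabla^{j+1}f-w\otimes(2u)^j\nabla^jf\big|^2\ge\sum_{j=0}^{k-1}(a_{j+1}-a_j)_+^2\ge\frac{(a_*-a_0)^2}k\ge c^2 .$$

Each normal tensor $(2u)^j\nabla^jp(\theta)$ has second moment at most one. This remains true conditionally on $\xi$ when $|\xi|\le1$. Hence $W=\sum_{j\ge2}(2u)^j|\nabla^jp(\theta)|/j!$ then has conditional mean less than one. By (13) and Markov's inequality, the event $\{|Y|\ge c/2,\ W\le16\}$ has conditional probability at least $1/8$.

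On this event, let $v=Y/|Y|$ and $x=\min\{c/64,\ t_n/(2u)\}$. Taylor's formula gives

$$\pm p(\theta\pm2uxv)\ge xc/2-2|\xi|-16x^2\ge xc/4-2|\xi|.$$

If $|\xi|<xc/8$, then $p$ changes sign, and so has a zero at distance less than $t_n$ from $\theta$. All this happens with probability at least $xc/140$. Integrating over $\theta$ and $\gamma$,

$$G(R\le u)\le\frac{140}{xc}M_k(G,t_n)\le420k\Big(192k+\frac{2u}{t_n}\Big)M_k(G,t_n).$$

Now use (11).

(b) Choose $p$ whose zero set has an open $t_n$-neighborhood of mass greater than $M_k(G,t_n)/2$. By Fubini's theorem, almost every translate of the zero set has $G$-measure zero. By Fatou's lemma, sufficiently small translations keep the strict inequality. So we may assume $G(p=0)=0$.

For $f=p$ or $f=-p$, the part of the neighborhood in $H_1$ has mass at least $M_k(G,t_n)/4$. Each of its points is within $\sigma/\sqrt n$ of a null point. By the Neyman–Pearson lemma, the power there is at most $\Phi(1-z_\alpha)\le\Phi(1)$. Finally, $\Phi(-1)/4>1/26$. $\square$

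**Corollary 1.** *Fix $k$, $\alpha$ and $\sigma$. Let the data be $N(\theta,\sigma^2I)$, and let $G_n$ be priors in arbitrary dimensions. There are level $\alpha$ tests whose total error tends to zero, uniformly over hypotheses of degree at most $k$, if and only if $M_k(G_n,\sigma/\sqrt n)\to0$.*

*Proof.* Use the two parts of Theorem 4. $\square$

**Corollary 2.** *Under (3), $M_k(G,t)\le C_kt/\tau$ for all $t>0$, in every dimension.*

*Proof.* If $f$ vanishes within distance $t$ of $\theta$ and $f(\theta)\ne0$, Taylor's formula gives $1\le e^{t/R(\theta)}-1$. So $R(\theta)\le t/\log2$, and Proposition 1 applies. $\square$

### 4.4. Examples

**Example 1.** Let $X_i\sim N(\theta,I)$, $G=N(0,I)$ and $f(\theta)=|\theta|^2-d$. Suppose $n\to\infty$ and $d/n^2\to\infty$. Then $\lambda\to1/2$, and marginally $|\bar X|^2=d+d/n+O_P(\sqrt d)$.

The Wald test rejects when $|\bar X|^2-d>2z_\alpha|\bar X|/\sqrt n$. This has probability tending to one, so $\delta_n\to1/2$. The other general recipe rejects when the usual confidence ball, whose radius is about $\sqrt{d/n}$, misses the null set. This has probability tending to zero, so $\epsilon_n\to1/2$. For the test of Section 3, both rates are $O(n^{-1/2})$. A noncentral chi-square test would also work for this particular $f$, but Theorem 3 needs no such special structure.

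**Example 2.** On a graph with maximum degree $\Delta$, consider a proper prior

$$g(\theta)\propto\exp\Big\{-\sum_i\psi(\theta_i)-\sum_{i\sim j}\psi(\theta_i-\theta_j)\Big\},$$

where $\psi$ is $C^2$ and $\psi''\le1$. The function $\psi$ need not be convex. Condition (3) holds with $\tau^{-2}=1+2\Delta$, so (4) holds regardless of the size of the graph.

**Example 3.** Let $G$ be uniform on the ball of radius $\sqrt{d+2}$. This prior is log-concave with covariance $I$. Its one-dimensional marginals have uniformly bounded densities, so $M_1(G,t)\le Ct$. But the bounding sphere is a quadric, and hence

$$M_2(G,t)\ge1-\exp(-td/\sqrt{d+2}).$$

If $n\to\infty$ and $d/n\to\infty$, this prior is harmless for all linear hypotheses. Yet for normal data and some quadratic hypothesis, every level $\alpha$ test has $\tilde A_n$ bounded away from zero. Bounded marginal densities therefore do not exclude spikiness.

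### 4.5. The sample size needed for honesty

DasGupta and Zhang call the frequentist honest when $\delta_n\le\alpha$, and they compute the sample size needed for this in two univariate examples. By (10), it suffices that $I_n\le\lambda/2$. Under the assumptions of Theorem 2, our test is therefore honest whenever

$$n\ge C_k\log(1/\alpha)\,\frac{\sigma^2}{\lambda^2\tau^2}.$$

For priors in $\mathcal G_\tau$, the same holds with $C_k=Ck^2$. Neither this condition nor (5) involves $d$.

## Appendix: Proof of Proposition 1

By rescaling we take $\tau=1$, and we may take $k$ to be the exact degree of $f$. Expectations are under $G$, and statements about derivatives hold almost everywhere. Fix $0<u<1$, and put

$$N_j=|\nabla^jf|,\qquad K=20\,k!,\qquad\eta=1/(3^kK).$$

Note that $|\nabla N_j|\le N_{j+1}$ and that $N_k$ is a positive constant.

At a scale $a$, we ask which of the terms $a^jN_j$ is the largest. Bounding each scale separately would cost powers of $\log(1/u)$. Steps 2 and 3 instead treat the whole range of scales where one term is largest. Step 4 shows that the points they miss are harmless, and Step 5 is an induction on the index of the largest term. The pigeonhole argument over scales is in the spirit of quantitative stratification [7].

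**Step 1: Two scales for each derivative.** For $1\le m\le k$, define

$$s_m=\min\Big\{1,\min_{j>m}(N_m/N_j)^{1/(j-m)}\Big\},\qquad\tilde\rho_m=\min\Big\{s_m,\max_{0\le j<m}(N_j/N_m)^{1/(m-j)}\Big\},$$

both being zero where $N_m=0$. Let $\rho_m=\max\{u,\tilde\rho_m\}$. Wherever $\rho_m<s_m$,

$$N_j\le N_m\rho_m^{m-j}\quad(j\le m),\qquad N_j\le N_ms_m^{m-j}\quad(j\ge m).\tag{15}$$

The functions $s_m$ and $\tilde\rho_m$ are continuous, and are locally Lipschitz where they are positive. There, the gradient of each is zero or is the gradient of a term $a=(N_m/N_j)^{1/(j-m)}$ that attains the relevant extremum. For such a term, $N_{j+1}\le N_j/a$ and $N_{m+1}\le N_m/a$, whence $|\nabla a|\le2$. Thus $s_m$ and $\rho_m$ are Lipschitz on $R^d$ with constant 2.

Set

$$\Omega_m=\{\rho_m\le\eta s_m\},\qquad\Omega_m'=\{\rho_m\le\eta s_m/2\},\qquad J_m=E[s_m^{-1};\Omega_m].$$

Since $s_m\ge u/\eta$ on $\Omega_m$, $J_m$ is finite. In Steps 2 to 4 we fix $m$, drop it from the notation, and prove that

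$$E[\rho^{-1};\ \Omega'\cap\{R\le\eta\rho\}]\le C_kJ.\tag{16}$$

**Step 2: Integration by parts.** Let $V=-\log g$. For a compactly supported Lipschitz vector field $w$, put $Dw=\langle\nabla V,w\rangle-\operatorname{div}w$. Then $E\langle\nabla\psi,w\rangle=E[\psi\,Dw]$ for locally Lipschitz $\psi$. For smooth $w$ we have $\partial_iDw=D(\partial_iw)+(\nabla^2V\,w)_i$, and two integrations by parts give the classical Bochner identity

$$E(Dw)^2=E\langle\nabla^2V\,w,w\rangle+E\sum_{i,j}\partial_iw_j\,\partial_jw_i .$$

By (3), it follows that

$$E(Dw)^2\le E|w|^2+E|\nabla w|^2.\tag{17}$$

This extends to Lipschitz $w$ by mollification. It is our only use of (3).

Let $F=\nabla^{m-1}f$, with components $F_i$, so that $N=N_m=|\nabla F|$. Let

$$\chi=\min\{1,(2-2\rho/(\eta s))_+\}.$$

Then $\chi=1$ on $\Omega'$, $\chi=0$ off $\Omega$, and $|\nabla\chi|\le5/(\eta s)$ on $\Omega$. For a map $\psi=(\psi_i)$ that is locally Lipschitz on $\{N>0\}$, put

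$$Q\psi=\frac1N\sum_i\langle\nabla\psi_i,\nabla F_i\rangle .$$

We claim that if $|\psi|\le1$ and $Q\psi$ is bounded below on $\Omega$, then

$$E[\chi\,Q\psi]\le44J/\eta.\tag{18}$$

For $a=1,\frac12,\frac14,\dots$, let $e_a$ be the piecewise linear function that equals one at $a$ and vanishes outside $(a/2,2a)$. These functions add to one on $(0,1]$. Let $\zeta$ be a compactly supported cutoff with $0\le\zeta\le1$ and $|\nabla\zeta|\le1$. Define the vector fields

$$w_i^a=\zeta\,\chi\,e_a(s)\,\nabla F_i/N .$$

They vanish off $B_a=\Omega\cap\{a/2<s<2a\}$, and only finitely many $B_a$ are nonempty. On $B_a$ we have $|\nabla\chi|\le10/(\eta a)$, $|\nabla e_a(s)|\le4/a$ and $|\nabla(\nabla F/N)|\le N_{m+1}/N\le2/a$. Therefore

$$\sum_i\big(|w_i^a|^2+|\nabla w_i^a|^2\big)\le\big(11/(\eta a)\big)^2 .$$

Integration by parts, the Cauchy–Schwarz inequality and (17) now give

$$E[\zeta\chi e_a(s)Q\psi]=\sum_iE[\psi_iDw_i^a]\le G(B_a)^{1/2}\Big(\sum_iE(Dw_i^a)^2\Big)^{1/2}\le\frac{11\,G(B_a)}{\eta a}.$$

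Each point lies in at most two of the $B_a$, and $1/a<2/s$ there. Hence $\sum_aG(B_a)/a\le4J$. Summing over $a$ and letting $\zeta$ increase to one proves (18).

**Step 3: Two choices of $\psi$.** Regard $\nabla F$ as the Jacobian matrix of $F$. Where $N>0$, define

$$y=\frac{|F|}N,\qquad z=\frac{(\nabla F)^TF}{N^2},\qquad\omega=\Big(1-\frac{|z|^2}{y^2}\Big)^{1/2}.$$

The last quantity is defined almost everywhere, since $F$ is a nonzero polynomial map. On $\Omega$ we have $|z|\le y\le\rho$.

For a positive locally Lipschitz function $b$, take $\psi=F/\max\{|F|,Nb\}$. Differentiation shows that, on $\Omega$,

$$Q\psi=\frac{\omega^2}y\qquad\text{if }y>b,\tag{19}$$

$$Q\psi=\frac1b-\frac{\langle\nabla b,z\rangle}{b^2}-\frac{\langle\nabla N,z\rangle}{Nb}\ge\frac1b-\frac{|\langle\nabla b,z\rangle|}{b^2}-\frac1s\qquad\text{if }y\le b.\tag{20}$$

First take the constant $b=u$. In both cases $Q\psi\ge\omega^2/\rho-1/s$, so (18) gives

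$$E[\chi\,\omega^2/\rho]\le45J/\eta.\tag{21}$$

From now on take

$$b(\theta)=K\rho(\pi(\theta)),\qquad\pi(\theta)=\theta-z(\theta).$$

The map $\pi$ is a Newton-type step toward the zeros of $F$. Writing $\partial_z$ for the derivative in the direction $z$, we have

$$\partial_z\pi=\frac{(\nabla F)^T(F-\nabla F\,z)}{N^2}-\frac{(\partial_z\nabla F)^TF}{N^2}+\frac{2\,\partial_zN}N\,z .$$

Also,

$$|F-\nabla F\,z|^2=|F|^2-2N^2|z|^2+|\nabla F\,z|^2\le|F|^2-N^2|z|^2=N^2y^2\omega^2 .$$

Since $N_{m+1}\le N/s$, we get $|\partial_z\pi|\le y\omega+3y^2/s$. By the Lipschitz property of $\rho$,

$$|\langle\nabla b,z\rangle|\le2K(y\omega+3y^2/s),\qquad|b/K-\rho|\le2y .$$

On $\Omega\cap\{y\le b\}$, the second inequality gives $\rho/3\le b\le3K\rho$. Using $2K\omega\le\frac12+2K^2\omega^2$ in (20), we find on this set that

$$Q\psi\ge\frac{1-2K\omega}b-\frac{7K}s\ge\frac1{6K\rho}-\frac{6K^2\omega^2}\rho-\frac{7K}s .$$

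On the rest of $\Omega$, $Q\psi\ge0$ by (19). Thus (18) and (21) give $E[\chi/\rho;\,y\le b]\le C_kJ$. Using (21) once more,

$$E\big[\rho^{-1};\ \Omega'\cap\{y\le b\ \text{ or }\ \omega^2\ge1/(4k)\}\big]\le C_kJ.\tag{22}$$

**Step 4: The remaining points.** Let $\theta\in\Omega$ satisfy $y>b$ and $\omega^2<1/(4k)$. We show that $R(\theta)>\eta\rho(\theta)$, which together with (22) proves (16). The reason is that near such a point $f$ resembles the $m$-th power of a linear function. Quantities without an argument are evaluated at $\theta$.

Let $x=\pi(\theta)$. Then $\rho(x)=b/K<y/K$. By the Lipschitz property,

$$\rho\le3y,\qquad s(x)\ge s-2y\ge(1/\eta-2)y\ge Ky .$$

So (15) applies at $x$, and gives $N_j(x)y^j\le N_m(x)y^m/K$ for all $j\ne m$.

Let $T=\nabla^mf(\theta)$. Taylor's formula at $\theta$, with (15) and $|z|\le\eta s$, gives

$$|\nabla^mf(x)-T|\le(e^\eta-1)N\le2N/K .$$

Expanding $f$ about $x$ therefore yields

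$$\Big|f(\theta)-\frac{T[z,\dots,z]}{m!}\Big|\le\frac{5Ny^m}K.\tag{23}$$

Let $v=z/|z|$. We have

$$|T[v,\cdot]|=|\nabla F\,v|\ge\frac{\langle\nabla F\,v,F\rangle}{|F|}=N\sqrt{1-\omega^2}.$$

Thus projecting any one index of the symmetric tensor $T$ onto $v$ removes at most $\omega^2N^2$ of its squared norm. These $m$ projections commute, so $T[v,\dots,v]^2\ge(1-m\omega^2)N^2$. Also $|z|^{2m}\ge(1-m\omega^2)y^{2m}$. Hence $|T[z,\dots,z]|\ge\frac34Ny^m$.

By (23) and the choice of $K$,

$$|f(\theta)|\ge\frac{Ny^m}{2\,m!}\ge\frac{N\rho^m}{2\cdot3^kk!}=10\,\eta\,N\rho^m .$$

By (15), $\rho^jN_j\le N\rho^m$ for every $j$. Since $10\eta<1$, it follows that $R(\theta)\ge10\eta\rho$. This completes the proof of (16).

**Step 5: Induction on the index.** Put $\Lambda=2/\eta$. We begin with an observation about a single point $\theta$. Suppose that $u\le a\le\Lambda^{-k-1}$, that $l\ge0$, and that some $j>l$ with $N_j>0$ satisfies $a^jN_j\ge a^iN_i$ for all $i\le l$. Then there is an $m>l$ such that

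$$\theta\in\Omega_m',\qquad\rho_m\le\Lambda^ka.\tag{24}$$

To prove this, consider the scales $a_i=\Lambda^ia$ for $1\le i\le k+1$. At each, choose an index $j$ maximizing $a_i^jN_j$. These indices exceed $l$ and are nondecreasing in $i$. So the same index $m$ is chosen at two consecutive scales $a_i$ and $a_{i+1}$. Then $\rho_m\le a_i$ and $s_m\ge a_{i+1}$, which gives (24).

Now let $l\ge1$, and let $\theta\in\Omega_l$ have $s_l\le\Lambda^{-k-1}$. By (15) and the definition of $s_l$, the observation applies with $a=s_l$. For the resulting $m$ we have $1/s_l\le\Lambda^k/\rho_m$, and also

$$R\le(N_0/N_l)^{1/l}\le\rho_l\le\eta s_l\le\eta(N_l/N_m)^{1/(m-l)}\le\eta\rho_m .$$

Therefore (16) gives

$$J_l\le\Lambda^{k+1}+\Lambda^kC_k\sum_{m>l}J_m .$$

Since $s_k=1$, we have $J_k\le1$. Downward induction now gives $J_l\le C_k$ for every $l$, with a constant that does not depend on $u$, $d$, $f$ or $G$.

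Finally, suppose $u\le\Lambda^{-k-1}$ and $R(\theta)\le\eta u$. The observation applies with $l=0$ and $a=u$. It gives an $m$ with $\theta\in\Omega_m'$ and $\rho_m\le\Lambda^ku$. Moreover $R\le\eta u\le\eta\rho_m$. By (16),

$$G(R\le\eta u)\le\Lambda^ku\sum_{m=1}^kE[\rho_m^{-1};\ \Omega'_m\cap\{R\le\eta\rho_m\}]\le C_ku .$$

For $u>\Lambda^{-k-1}$ the same bound is trivial. Since $\eta$ depends only on $k$, this proves Proposition 1. $\square$
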